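\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[An exact condition for the minimal-norm solution]{An exact condition for a regularized iteration with the discrepancy principle to select the minimal-norm solution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A regularized iteration for equations with locally $\sigma$-inverse monotone operators is considered. It is stopped at the discrepancy level $C\delta^\zeta$, $0<\zeta<1$, and the minimal-norm solution is assumed nonzero. Hoang proved convergence to this solution when the relative initial residual is at most $1/8$ and the regularizing function satisfies $|\dot a|/a^2\le 1/10$. For every $a(t)\searrow0$ with $|\dot a|/a^2\searrow0$, an explicit number $\Theta(a)$ is found such that a bound $\theta\ge0$ on the relative initial residual guarantees convergence, for all operators and all admissible stepsizes, if and only if $\theta\le\Theta(a)$. If $\theta>\Theta(a)$, then for the gradient of a convex function of two variables the method stops at a wrong solution for all sufficiently small constant stepsizes. All pairs of constants which can replace $1/8$ and $1/10$ are found in closed form.
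\end{abstract}

\maketitle

\section{Introduction}

Consider the equation
\begin{equation}\label{eq}
F(u)=f
\end{equation}
in a real Hilbert space $H$. The operator $F:H\to H$ is locally $\sigma$-inverse monotone: to each closed ball $B(0,R)$ there corresponds $\sigma_R>0$ with
\begin{equation}\label{coco}
\langle F(u)-F(v),u-v\rangle\ge\sigma_R\|F(u)-F(v)\|^2,\qquad u,v\in B(0,R).
\end{equation}
The word ``locally'' is omitted if one constant serves for all $R$. We suppose that \eqref{eq} has solutions and that the solution $y$ of minimal norm is not zero. The available data $f_\delta$ satisfy $\|f_\delta-f\|\le\delta$.

Hoang \cite{H} studied the scheme
\begin{equation}\label{scheme}
u_{n+1}=u_n-\gamma_n\big[F(u_n)+a_nu_n-f_\delta\big],\qquad a_n=a(nh),
\end{equation}
in which $a\in C^1[0,\infty)$ and the stepsizes do not depend on $\delta$ and satisfy
\begin{gather}
0<a(t)\searrow0,\qquad \nu(t):=\frac{|\dot a(t)|}{a^2(t)}\searrow0,\label{sched}\\
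0<h\le\gamma_n\le\frac{2}{\sigma_R^{-1}+2a_n}.\label{steps}
\end{gather}
The iteration is stopped at
\begin{equation}\label{stop}
n_\delta:=\min\{n\ge0:\|F(u_n)-f_\delta\|\le C\delta^\zeta\},\qquad C>0,\quad 0<\zeta<1.
\end{equation}

Stopping rules of this kind for regularized iterations were studied earlier in \cite{BS}, \cite{HR1}. The theorem in \cite{HR1} gives convergence to some solution, and the purpose of \cite{H} was to identify the limit with $y$. Let $V_{a,\delta}$ solve $F(V)+aV=f_\delta$. If the discrepancy principle is applied to $V_{a,\delta}$ itself, the limit is $y$ (see \cite[Section 2]{HKR}). An iterate, however, might land on another solution after finitely many steps, and then \eqref{stop} accepts it. To prevent this, one restricts the initial element $u_0=u_0(\delta)$:
\begin{equation}\label{init}
\|F(u_0)+a_0u_0-f_\delta\|\le\theta a_0\|V_{a_0,\delta}\|+o(1),\qquad\delta\to0.
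\end{equation}
By \cite[Theorems 3.3 and 3.5]{H}, $u_{n_\delta}\to y$ if $a(0)\le2$, $\nu(0)\le1/10$, and \eqref{init} holds either with $\theta=1/8$ and no remainder, or with $\theta=0$ and a remainder $C'\delta^\zeta$, $C'<C$. Conditions of the same form are used for a continuous Newton-type method in \cite{HR2}.

The scheme \eqref{scheme} is a form of Halpern's iteration. For that iteration and its continuous analog much is now known about upper bounds for the residual (see \cite{BN}, \cite{Di}, \cite{HD}, \cite{HXDM}, \cite{L}). The question here is the opposite one, namely whether the residual can vanish too early. We know of no improvement of the constants in \cite{H}, and of no necessary condition.

In this paper the best constant in \eqref{init} is found for every function $a$ satisfying \eqref{sched}. Put
\[
\phi(t):=\int_0^ta(s)\,ds,\qquad \Lambda(T):=1+a(0)\int_0^T\big(1-\nu(s)\big)e^{\phi(s)}ds,
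\]
and
\begin{equation}\label{Theta}
\Theta(a):=\min_{T\ge0}\ \max\Big\{\frac12,\frac{a(T)}{a(0)}\Big\}\Lambda(T).
\end{equation}
The minimum exists because $\Lambda$ is eventually increasing. Taking $T=0$ shows that $\Theta(a)\le1$. The number $\Theta(a)$ may be negative.

Theorem~\ref{thm1} states that $u_{n_\delta}\to y$ if $0\le\theta\le\Theta(a)$ and \eqref{steps} holds with $R\ge4\|y\|$. Theorem~\ref{thm2} states that this fails for every nonnegative $\theta>\Theta(a)$. The failure occurs for one potential operator in $\mathbb R^2$ and all sufficiently small constant stepsizes, so neither potentiality nor short steps improve the constant. The choice $u_0=0$, offered as a practical option in \cite{H}, fails in the same sense for every $a$. The criterion concerns guarantees valid for all admissible stepsizes; for one prescribed pair $(a,h)$ a larger constant is not excluded.

Corollary~\ref{cor} lists all pairs which can replace $(1/8,1/10)$. Among them are $(1,1/2)$ and $(1/2,1)$, and in neither pair can either number be increased.

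The proof of Theorem~\ref{thm1} compares an arbitrary orbit with a motion along a ray under a constant force. The quantity $Q$ used there is, up to normalization, the potential known from the analysis of Halpern's iteration (cf.\ \cite{Di}, \cite{HXDM}, \cite{L}), where one shows that it remains nonpositive. We have to follow it through positive values and changes of sign. In Theorem~\ref{thm2} the motion along the ray ends with a half-turn made almost without loss of speed. That gradient orbits of convex functions can spiral is known from \cite{DLS}.

\section{Auxiliary results}

Condition \eqref{sched} is assumed throughout. It implies that $\nu>0$, that $1/a$ is concave with derivative $\nu$, and that
\begin{equation}\label{ident}
\frac{d}{dt}\frac{e^{\phi(t)}}{a(t)}=\big(1+\nu(t)\big)e^{\phi(t)}.
\end{equation}
We use the following standard properties of the regularized equation (see \cite[Lemma 2.2 and Remark 2.4]{H}):
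\begin{equation}\label{V}
\|V_{a,\delta}-V_{a,0}\|\le\frac\delta a,\qquad\|V_{a,0}\|\le\|y\|,\qquad\lim_{a\to0}V_{a,0}=y.
\end{equation}
The monotonicity of $F$ gives
\begin{equation}\label{res}
a\|u-V_{a,\delta}\|\le\|F(u)+au-f_\delta\|,\qquad u\in H.
\end{equation}
By \eqref{steps}, $\gamma_na_n<1$ and $\gamma_n\le2\sigma_R(1-\gamma_na_n)$. Squaring and using \eqref{coco}, one obtains, as in \cite[Lemma 2.10]{H},
\begin{equation}\label{contr}
\big\|(1-\gamma_na_n)(u-v)-\gamma_n[F(u)-F(v)]\big\|\le(1-\gamma_na_n)\|u-v\|
\end{equation}
for $u,v\in B(0,R)$. Denote $G_n:=f_\delta-F(u_n)$. If $u_n,u_{n+1}\in B(0,R)$, then \eqref{scheme} and \eqref{contr} with $u=u_n$, $v=u_{n+1}$ yield
\begin{equation}\label{orbit}
\begin{gathered}
u_{n+1}=u_n+\gamma_n(G_n-a_nu_n),\\
\|G_{n+1}-a_nu_{n+1}\|\le(1-\gamma_na_n)\|G_n-a_nu_n\|=\|G_n-a_nu_{n+1}\|.
\end{gathered}
\end{equation}

The first lemma is a version of \cite[Theorems 3.1 and 3.3]{H}. We prove it in order to have a radius independent of $\delta$.

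\begin{lemma}\label{lem1}
Let \eqref{steps} hold with $R\ge4\|y\|$, and let \eqref{init} hold with $\theta\le1$. Then for small $\delta$ the index $n_\delta$ exists and $u_n\in B(0,R)$ for $n\le n_\delta$. If $n_\delta\to\infty$ as $\delta\to0$, then $u_{n_\delta}\to y$.
\end{lemma}

\begin{proof}
Let $\psi_n:=\|G_n-a_nu_n\|$. By \eqref{init} and \eqref{V}, $\psi_0/a_0\le\|y\|+o(1)$. Applying \eqref{res} to $u_0$ and to $y$, one gets $\|u_0-y\|\le3\|y\|$ for small $\delta$. If $u_n\in B(0,R)$, then \eqref{contr} gives
\[
\|u_{n+1}-y\|\le(1-\gamma_na_n)\|u_n-y\|+\gamma_na_n\Big(\|y\|+\frac\delta{a_n}\Big).
\]
Hence $\|u_n-y\|\le3\|y\|$ and $u_n\in B(0,R)$ as long as $\delta\le a_n\|y\|$.

In this range \eqref{orbit} implies $\psi_{n+1}\le(1-ha_n)\psi_n+R(a_n-a_{n+1})$. Put $\nu_n:=\nu(nh)$. Since $a_n/a_{n+1}\le1+ha_n\nu_n$, we have $\psi_n\le\varepsilon_na_n$, where
\[
\varepsilon_0:=2\|y\|,\qquad\varepsilon_{n+1}:=\big(1-ha_n(1-\nu_n)\big)\varepsilon_n+Rha_n\nu_n .
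\]
Here $\nu_n\to0$, and $\sum a_n=\infty$ because $1/a_n\le1/a_0+nh\nu(0)$. Therefore $\varepsilon_n\to0$. In the same range $\|G_n\|\le Ka_n$, with $K:=R+\sup_n\varepsilon_n$.

Let $m$ be the first index with $Ka_m\le C\delta^\zeta$. The ratios $a_n/a_{n+1}$ are bounded, so $\delta/a_m=O(\delta^{1-\zeta})$. Thus $m$ belongs to the above range for small $\delta$. Consequently $n_\delta\le m$ and $\delta/a_{n_\delta}\to0$. The last assertion follows from \eqref{V} and \eqref{res}, which give
\[
\|u_n-y\|\le\varepsilon_n+\frac\delta{a_n}+\|V_{a_n,0}-y\|,\qquad n\le n_\delta.
\]
Lemma~\ref{lem1} is proved.
\end{proof}

By a \emph{state} we mean a pair $S=(r,\rho)$ of nonnegative numbers. We write
\[
W:=\rho+r,\qquad Q:=\rho^2-r^2=W^2-2Wr,
\]
and attach to $r,\rho,W,Q$ the same indices as to $S$. Two vectors $u,w$ define the state $[u,w]:=(\|u\|,\|w-u\|)$, for which $Q=\|w\|^2-2\langle w,u\rangle$.

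The \emph{straight motion} from $S\ne(0,0)$, started at time $t$, is defined for $T\ge t$ by
\begin{equation}\label{straight}
W(T)=\frac{a(t)}{a(T)}W,\qquad\dot r(T)=a(t)W-a(T)r(T),\qquad r(t)=r,
\end{equation}
and $\rho(T)=W(T)-r(T)$. Along this motion $\dot r=a\rho$ and $\dot\rho=\nu aW-a\rho$. Hence $\rho(T)>0$ for $T>t$, and $r(T)$ is strictly increasing. The ratio $\xi:=Q/W^2=1-2r/W$ lies in $[-1,1]$ and satisfies
\begin{equation}\label{xi}
\dot\xi=\nu a(1-\xi)-a(1+\xi).
\end{equation}
By \eqref{ident} and \eqref{xi}, the derivative of $\xi e^\phi/a$ is $-(1-\nu)e^\phi$. Thus $\xi(T)$ has the sign of $\xi(t)-I(t,T)$, where
\[
I(t,T):=a(t)\int_t^T\big(1-\nu(s)\big)e^{\phi(s)-\phi(t)}ds.
\]

Let $U(t)$ be the set of states from which the straight motion, started at time $t$, meets the region $\{W\ge2,\ Q>0\}$. Equivalently, $S\in U(t)$ if and only if
\begin{equation}\label{U}
a(t)W\ge2a(T)\quad\text{and}\quad Q>I(t,T)W^2\qquad\text{for some }T\ge t.
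\end{equation}

\begin{lemma}\label{lem2}
\textup{(i)} If $t\le t'$, then $U(t')\subset U(t)$.

\textup{(ii)} Let $S\in U(t)$, and let $S^*$ be a state with $W^*\ge W$. If $Q^*\ge Q$ or $\rho^*-r^*\ge\rho-r$, then $S^*\in U(t)$.
\end{lemma}

\begin{proof}
(i) Parametrize the straight motion by $\ell=\ln(a(t)/a(T))\in[0,\infty)$. Then $W(T)=We^\ell$, and \eqref{xi} becomes
\[
\frac{d\xi}{d\ell}=1-\xi-\frac{1+\xi}{\nu(T)}.
\]
If the starting time is decreased, then the time $T$ corresponding to a given $\ell$ decreases. Since $\nu$ is nonincreasing and $1+\xi\ge0$, the right-hand side does not decrease. By the comparison theorem for scalar equations, neither does $\xi$ at the given $\ell$. This proves (i).

(ii) Let $T$ be as in \eqref{U}. If $Q\le0$, either hypothesis gives $Q^*/W^{*2}\ge Q/W^2$, and the same $T$ serves for $S^*$.

Let $Q>0$. Then either hypothesis gives $Q^*\ge Q$. Let $T^*\in[t,T]$ be the least time with $a(t)W^*\ge2a(T^*)$. If $I(t,T^*)\le0$, then $T^*$ serves for $S^*$. Otherwise $T^*>t$, $a(t)W^*=2a(T^*)$, and $\nu(T^*)<1$. The function $(1-\nu)/(1+\nu)$ is nondecreasing, so \eqref{ident} gives, for $s\ge T^*$,
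\[
I(t,s)\le\frac{1-\nu(s)}{1+\nu(s)}\,\frac{a(t)}{a(s)}\,e^{\phi(s)-\phi(t)}
=\frac{\partial_sI(t,s)}{(1+\nu(s))a(s)}.
\]
Therefore
\[
\partial_s\big(a^2(s)I(t,s)\big)=a^2(\partial_sI-2\nu aI)\ge a^2\,\frac{1-\nu}{1+\nu}\,\partial_sI\ge0,\qquad s\ge T^*.
\]
In particular $I(t,T)>0$, and
\[
Q^*>I(t,T)W^2\ge\frac{4a^2(T)I(t,T)}{a^2(t)}\ge\frac{4a^2(T^*)I(t,T^*)}{a^2(t)}=I(t,T^*)W^{*2}.
\]
Lemma~\ref{lem2} is proved.
\end{proof}

The next lemma is the main step. It shows that one step of the scheme, in any direction, cannot lead into the sets $U(t)$ from outside.

\begin{lemma}\label{lem3}
Let $t\ge0$, $h>0$, $\kappa:=a(t)/a(t+h)$, and $\alpha:=ha(t+h)<1$. For vectors $u$ and $w\ne0$ put
\[
u':=(1-\alpha)u+\alpha\kappa w,\qquad S:=[u,w],\qquad S':=[u',\kappa w].
\]
Assume that either $S'\in U(t+h)$, or $W'\ge2$ and $Q'\ge0$. Then $S\in U(t)$.
\end{lemma}

\begin{proof}
Define
\[
\mu:=\frac{\alpha\kappa}{\kappa-1}=\Big(\frac1h\int_t^{t+h}\nu(s)\,ds\Big)^{-1},\qquad\Delta:=\|\kappa w-u\|-\rho.
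\]
The point $u'$ lies on the segment from $u$ to $\kappa w$. The triangle inequality gives
\begin{equation}\label{tri}
W'\le W+\Delta,\qquad|\Delta|\le(\kappa-1)\|w\|\le(\kappa-1)W.
\end{equation}
Expanding the squares, one finds
\begin{align}
2\rho\Delta+\Delta^2&=\|\kappa w-u\|^2-\rho^2=(\kappa-1)\big(Q+\kappa\|w\|^2\big),\label{A}\\
Q'&=\kappa(1-\alpha)Q+\kappa(\kappa-1)(1-\alpha-\mu)\|w\|^2.\label{B}
\end{align}
Since $\kappa(1-\alpha)=1+(\kappa-1)(1-\mu)$, these identities imply
\begin{equation}\label{Cc}
Q'=Q+(1-\mu)(2\rho\Delta+\Delta^2)-\mu(\kappa-1)^2\|w\|^2.
\end{equation}

\emph{The case $\Delta\le0$.} Then $W'\le W$, the expression \eqref{A} is nonpositive, and $Q<0$. Suppose that $\mu>1$. Then $Q'<0$ by \eqref{B}. Moreover $\nu(t+h)<1$, so $I(t+h,T)\ge0$ for all $T\ge t+h$, and $S'\notin U(t+h)$. This contradicts the hypothesis. Hence $\mu\le1$, and \eqref{Cc} gives $Q'<Q<0$. The hypothesis now means that $S'\in U(t+h)$, and Lemma~\ref{lem2} gives $S\in U(t)$.

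\emph{The case $\Delta>0$.} By \eqref{tri} there is $\bar t\in(t,t+h]$ with $a(t)/a(\bar t)=1+\Delta/W$. Let $\bar S$ be the state reached at time $\bar t$ by the straight motion from $S$ started at time $t$. Then $\bar W=W+\Delta\ge W'$. The concavity of $1/a$ gives
\[
(\bar t-t)a(\bar t)\le\mu\Big(\frac1{a(\bar t)}-\frac1{a(t)}\Big)a(\bar t)=\frac{\mu\Delta}{\bar W}.
\]
For $t<s<\bar t$ we have $a(s)r(s)>a(\bar t)r$. By \eqref{straight},
\[
\bar r-r<(\bar t-t)a(\bar t)(\bar W-r)\le\frac{\mu\Delta(\rho+\Delta)}{\bar W}.
\]
Consequently, by \eqref{tri} and \eqref{Cc},
\begin{align*}
\bar Q=\bar W^2-2\bar W\bar r&>(\rho+\Delta)^2-r^2-2\mu\Delta(\rho+\Delta)\\
&=Q+(1-\mu)(2\rho\Delta+\Delta^2)-\mu\Delta^2\ge Q'.
\end{align*}
If $S'\in U(t+h)$, then $\bar S\in U(\bar t)$ by Lemma~\ref{lem2}. If $W'\ge2$ and $Q'\ge0$, then $\bar W\ge2$ and $\bar Q>0$, so again $\bar S\in U(\bar t)$. The straight motion from $\bar S$ continues the one from $S$. Hence $S\in U(t)$.

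Lemma~\ref{lem3} is proved.
\end{proof}

\begin{lemma}\label{lem4}
Let $\Theta(a)\ge0$ and $0<h\le\gamma_n<1/a_n$. Let vectors $u_n,G_n$, $0\le n\le N$, satisfy \eqref{orbit} and $G_n\ne0$ for $n<N$. Put $\rho_0:=\|G_0/a_0-u_0\|$, and assume that
\[
G_N=0,\qquad\|u_N\|>1,\qquad\rho_0+\|u_0\|\ge1.
\]
Then $\rho_0>\Theta(a)$.
\end{lemma}

\begin{proof}
Put $S_0:=[u_0,G_0/a_0]$ and $S_n:=[u_n,G_n/a_{n-1}]$ for $n\ge1$. Then $\rho_N=r_N>1$. If $N=0$, we are done, because $\Theta(a)\le1$.

Let $n<N$, and let $v$ be any point of the segment from $u_n$ to $u_{n+1}$. Then $u_{n+1}$ lies between $v$ and $G_n/a_n$, so \eqref{orbit} gives
$\rho_{n+1}\le\|G_n/a_n-v\|-\|u_{n+1}-v\|$. Hence, with either choice of sign,
\begin{equation}\label{nest}
\rho_{n+1}\pm r_{n+1}\le\|G_n/a_n-v\|\pm\|v\|.
\end{equation}
In particular $\rho_1\pm r_1\le\rho_0\pm r_0$. Thus $\rho_1\le\rho_0$, which settles the case $N=1$.

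Let $N\ge2$. We claim that $S_n\in U((n-1)h)$ for $n=N-1,\dots,1$. Apply Lemma~\ref{lem3} with $t=(n-1)h$, $u=u_n$, and $w=G_n/a_{n-1}$. Then $\kappa w=G_n/a_n$. Since $h\le\gamma_n$, one may take $v=u'$ in \eqref{nest}, which gives
\[
\rho_{n+1}\pm r_{n+1}\le\rho'\pm r'.
\]
For $n=N-1$ this implies $W'\ge2$ and $Q'\ge0$. For $n<N-1$ it implies $S'\in U(nh)$, by the induction hypothesis and Lemma~\ref{lem2}(ii). In both cases Lemma~\ref{lem3} proves the claim.

Thus $S_1\in U(0)$, and $S_0\in U(0)$ by Lemma~\ref{lem2}(ii). Note that $Q_0/W_0^2=2\rho_0/W_0-1$ and $1+I(0,T)=\Lambda(T)$. By \eqref{U} and the assumption $W_0\ge1$, there is $T\ge0$ with
\[
\rho_0>\frac{W_0}2\Lambda(T),\qquad\frac{W_0}2\ge\max\Big\{\frac12,\frac{a(T)}{a(0)}\Big\}.
\]
Since $\Theta(a)\ge0$, we have $\Lambda(T)\ge0$. Hence $\rho_0>\Theta(a)$. Lemma~\ref{lem4} is proved.
\end{proof}

We now show that a straight motion which reaches the region $Q>0$ can be steered into the solution set. Identify $\mathbb R^2$ with $\mathbb C$, with $\langle u,v\rangle=\operatorname{Re}(u\bar v)$.

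\begin{lemma}\label{lem5}
Let $\rho_0\ge0$ and $T>0$. Let $x$ solve $\dot x=a_0-a(t)x$, $x(0)=1-\rho_0$, and suppose that
\begin{equation}\label{z}
0<z:=x(T)<\frac{a_0}{2a(T)}.
\end{equation}
Then for every $\varepsilon>0$ there are a convex $\Phi\in C^1(\mathbb R^2)$ with $\sigma$-inverse monotone gradient $F$, and $T'\in(T,T+\varepsilon)$, such that for $f=0$ and $u_0=1-\rho_0$:
\begin{enumerate}
\item $F(u_0)=-a_0$, $\ |V_{a_0,0}|>\min\{1,z\}-\varepsilon$, and $0<|y|<z+\varepsilon$;
\item the solution of $\dot u=-F(u)-a(t)u$, $u(0)=u_0$, differs from $y$ at every $t\in[0,T']$, and $u(T')$ is an interior point of $\{u:F(u)=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The velocities.} Put $v_0:=a_0-a(T)z>0$ and $q:=a(T)z/v_0$. By \eqref{z}, $0<q<1$. Since $\cos^m(\pi/m)\to1$, there is $m\ge3$ with $\cos(\pi/m)>q^{1/m}$. Define
\[
v_j:=v_0q^{j/m}e^{i\pi j/m},\qquad g_j:=a(T)z+v_j,\qquad0\le j\le m.
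\]
Then $g_0=a_0$ and $g_m=0$. As $|v_j|$ decreases, and by the choice of $m$,
\begin{equation}\label{vel}
\langle g_j-g_k,v_j\rangle>0\quad(k>j),\qquad\langle g_{j-1}-g_j,v_j\rangle>0\quad(j\ge1).
\end{equation}

\emph{The curve.} Let $\eta>0$ be small. Given times $0=t_0<t_1=T<t_2<\dots<t_{m+1}<T+\eta$, define a continuous curve $p$ by
\[
p(0)=u_0,\qquad\dot p=g_j-a(t)p\quad\text{on }(t_j,t_{j+1}).
\]
On $(0,T)$ we have $p=x$. There $\dot p$ is a positive multiple of $v_0$, because $\rho:=a_0/a-x$ satisfies $\dot\rho=\nu a_0-a\rho$ and $\rho(0)\ge0$. On $(t_j,t_{j+1})$ with $j\ge1$ we have $p=z+O(\eta)$ and $\dot p=v_j+O(\eta)$, uniformly in the choice of the times. For small $\eta$, \eqref{vel} therefore gives, on $(t_j,t_{j+1})$,
\begin{equation}\label{vel2}
\langle g_j-g_k,\dot p\rangle>0\quad(k>j),\qquad\langle g_{j-1}-g_j,\dot p\rangle>0\quad(j\ge1).
\end{equation}

\emph{A polyhedral potential.} Let $L_0(u):=\langle g_0,z-u\rangle$. For $1\le j\le m$ let $L_j$ be the affine function with gradient $-g_j$ which equals $L_{j-1}$ at $p(t_j)$. Put $\Psi:=\max_jL_j$.

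Choose $t_2,\dots,t_{m+1}$ successively so that
\begin{equation}\label{past}
L_k(p(t))<L_j(p(t)),\qquad k<j,\quad t_j<t\le t_{j+1}.
\end{equation}
For $k=j-1$ this follows from the second inequality in \eqref{vel2}. For $k<j-1$ the inequality holds at $t=t_j$ by the preceding choice, so it suffices to take $t_{j+1}$ close to $t_j$.

Let $E$ be the continuous function equal to $L_j(p(t))$ on $[t_j,t_{j+1}]$. By the first inequality in \eqref{vel2}, $E(t)-L_k(p(t))$ is strictly decreasing on $[0,t_k]$. It vanishes at $t_k$, so
\begin{equation}\label{future}
L_k(p(t))<E(t),\qquad0\le t<t_k.
\end{equation}
By \eqref{past} and \eqref{future}, $\Psi=L_j$ near $p(t)$ for $t_j<t<t_{j+1}$, and $\Psi=L_0$ near $u_0$.

The function $L_m$ is constant. Hence the set of minimizers of $\Psi$ is $\mathcal N=\{\Psi=L_m\}$. Let $y$ be its element of minimal norm. For $t<t_m$ we have $p(t)\notin\mathcal N$. On $[t_m,t_{m+1}]$ we have $p(t)\in\mathcal N$, and $|p|$ is strictly decreasing there since $\dot p=-ap\ne0$. Fix $T'\in(t_m,t_{m+1})$. Then $p(T')$ is an interior point of $\mathcal N$, $p(t)\ne y$ on $[0,T']$, and $|y|\le z+O(\eta)$.

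\emph{Smoothing.} Let
\[
\Phi(u):=\min_v\Big\{\Psi(v)+\frac{|u-v|^2}{2\sigma}\Big\},\qquad\sigma>0,
\]
be the Moreau envelope of $\Psi$. It is convex and differentiable. Its gradient $F$ is $\sigma$-inverse monotone, vanishes exactly on $\mathcal N$, and satisfies $F(u)\in\partial\Psi(u-\sigma F(u))$ (see \cite[Chapters 12 and 23]{BC}). With $M:=\max_j|g_j|$, the function $\Psi$ is $M$-Lipschitz, so $|F|\le M$ and $|\Phi-\Psi|\le\sigma M^2/2$. For small $\sigma$ we get $F(u_0)=-g_0=-a_0$.

Let $u(t)$ be the solution in (2). Since $-g_j\in\partial\Psi(p(t))$ on $(t_j,t_{j+1})$, the monotonicity of $\partial\Psi$ gives
\[
\frac12\frac d{dt}|u-p|^2\le-\langle F(u)+g_j,u-p\rangle\le-\sigma\langle F(u)+g_j,F(u)\rangle\le2\sigma M^2.
\]
Thus $u\to p$ uniformly on $[0,T']$ as $\sigma\to0$, and (2) holds for small $\sigma$.

It remains to estimate $V_{a_0,0}$, the minimizer of $\Phi+a_0|\cdot|^2/2$. The function $\Phi$ differs from $\Psi_0(u):=\max_j\langle g_j,z-u\rangle$ by $O(\eta+\sigma)$, uniformly in $u$. The minimizer of $\Psi_0+a_0|\cdot|^2/2$ is $\min\{1,z\}$. Indeed, if $z\le1$, then $-a_0z$ is a convex combination of $-g_0$ and $-g_m$, so it lies in $\partial\Psi_0(z)$. If $z>1$, then $-a_0\in\partial\Psi_0(1)$, because $\operatorname{Re}g_j\le g_0$. By strong convexity, $V_{a_0,0}\to\min\{1,z\}>0$ as $\eta,\sigma\to0$. Since $|y|\ge|V_{a_0,0}|$, assertion (1) follows on taking first $\eta$ and then $\sigma$ small.

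Lemma~\ref{lem5} is proved.
\end{proof}

\section{Main results}

\subsection{The exact constant for a given function $a$}

\begin{theorem}\label{thm1}
Let $a$ satisfy \eqref{sched}, and let $0\le\theta\le\Theta(a)$. Let $F$ be locally $\sigma$-inverse monotone, and let \eqref{eq} have the minimal-norm solution $y\ne0$. Assume that \eqref{steps} holds with $R\ge4\|y\|$ and that $u_0$ satisfies \eqref{init}. Then the index \eqref{stop} exists for small $\delta$, and
\[
\lim_{\delta\to0}n_\delta=\infty,\qquad\lim_{\delta\to0}\|u_{n_\delta}-y\|=0.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem1} it suffices to prove that $n_\delta\to\infty$. Suppose, on the contrary, that $n_\delta=N_0$ along a sequence $\delta\to0$. Put $V:=V_{a_0,\delta}$. Then $\|V\|\to\|V_{a_0,0}\|$. This limit is positive, since otherwise $F(0)=f$ and $y=0$. For small $\delta$, relations \eqref{orbit} hold for $n<N_0$. By \eqref{res} and \eqref{coco},
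\begin{gather}
\|u_0-V\|\le\rho_0:=\|G_0/a_0-u_0\|,\label{l1}\\
\langle a_0V-G_n,u_n-V\rangle\ge\sigma_R\|a_0V-G_n\|^2,\qquad n\le N_0.\label{l2}
\end{gather}

For each $\delta$, map the span of $V$ and $u_n,G_n$, $n\le N_0$, into $\mathbb R^{2N_0+3}$ by a linear isometry. The images of these vectors are bounded, so they converge along a subsequence. Denote the limits by the same letters. They satisfy \eqref{orbit}, \eqref{l1}, \eqref{l2}, and
\[
V\ne0,\qquad G_{N_0}=0,\qquad\rho_0\le\theta\|V\|.
\]
All these relations are homogeneous, so we may assume that $\|V\|=1$.

Let $N$ be the first index with $G_N=0$. Then \eqref{l2} gives $\langle V,u_N\rangle\ge1+\sigma_Ra_0$, so $\|u_N\|>1$. By \eqref{l1}, $\rho_0+\|u_0\|\ge1$. Lemma~\ref{lem4} yields $\theta\ge\rho_0>\Theta(a)$, a contradiction.

Theorem~\ref{thm1} is proved.
\end{proof}

\begin{theorem}\label{thm2}
Let $a$ satisfy \eqref{sched}, and let $\theta\ge0$, $\theta>\Theta(a)$. There exist a convex $\Phi\in C^1(\mathbb R^2)$ with $\sigma$-inverse monotone gradient $F$, a point $u_0$, and numbers $c,h_0>0$ with the following properties for $f=0$.
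\begin{enumerate}
\item $\|F(u_0)+a_0u_0-f\|\le\theta a_0\|V_{a_0,0}\|$. In particular, \eqref{init} holds.
\item $F(u_0)\ne f$ and $y\ne0$. For every $h\in(0,h_0]$ the steps $\gamma_n=h$ satisfy \eqref{steps}, and there is a solution $u^\star$ of \eqref{eq} such that
\[
\lim_{\delta\to0}u_{n_\delta}=u^\star,\qquad\|u^\star-y\|\ge c,
\]
for all $C>0$, $\zeta\in(0,1)$, and all data with $\|f_\delta-f\|\le\delta$.
\end{enumerate}
Moreover, for every $a$ satisfying \eqref{sched} there are such $\Phi$, $c$, $h_0$ for which \textup{(2)} holds with $u_0=0$.
\end{theorem}

\begin{proof}
By \eqref{ident}, the function $x$ of Lemma~\ref{lem5} satisfies
\begin{equation}\label{xT}
x(T)=\frac{a_0}{2a(T)}-e^{-\phi(T)}\Big(\rho_0-\frac{\Lambda(T)}2\Big).
\end{equation}
For the operator given by that lemma, $\|F(u_0)+a_0u_0\|=a_0\rho_0$.

If $\Theta(a)<0$, take $\rho_0=0$ and $T$ with $\Lambda(T)<0$. Then $z\ge1$, and \eqref{z} follows from \eqref{xT}. Lemma~\ref{lem5} applies, and (1) holds because its left-hand side is zero.

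If $\Theta(a)\ge0$, then $\Lambda\ge0$. By continuity there is $T>0$ with
\[
\theta_1:=\max\Big\{\frac12,\frac{a(T)}{a_0}\Big\}\Lambda(T)<\theta.
\]
Let $\rho_0$ decrease to $\Lambda(T)/2$. By \eqref{xT}, $z$ increases to $a_0/(2a(T))$, and $\rho_0/\min\{1,z\}\to\theta_1$. Fix $\rho_0$ for which \eqref{z} holds and $\rho_0<\theta\min\{1,z\}$. Lemma~\ref{lem5} with a small $\varepsilon$ gives (1).

For the assertion about $u_0=0$, take $\rho_0=1$ and $T>0$ so small that $\Lambda(T)<2$. Then \eqref{z} holds, and Lemma~\ref{lem5} applies again.

Let us prove (2) in all three cases. For small $h$ the steps $\gamma_n=h$ satisfy \eqref{steps}. Let $u_n^0$ be the iterates with exact data. They are the Euler approximations for $\dot u=-F(u)-a(t)u$, and $F$ is Lipschitz, so
\[
\lim_{h\to0}\ \max_{nh\le T'}\|u^0_n-u(nh)\|=0.
\]
Put $c:=\frac12\min_{0\le t\le T'}\|u(t)-y\|>0$. By Lemma~\ref{lem5}, for all small $h$ there is a first index $N$ with $F(u_N^0)=0$. It satisfies $Nh\le T'$ and $\|u_N^0-y\|\ge c$.

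Fix such an $h$. The iterates with noisy data satisfy $u_n=u_n^0+O(\delta)$ for $n\le N$. Hence, as $\delta\to0$, the residual stays away from zero for $n<N$ and is $O(\delta)$ for $n=N$. Since $\zeta<1$, we have $n_\delta=N$ for small $\delta$. Thus (2) holds with $u^\star=u_N^0$.

Theorem~\ref{thm2} is proved.
\end{proof}

\subsection{All admissible pairs of constants}

Let $\bar\beta\approx0.764$ be the root in $(1/2,1)$ of $\beta^2=(1-\beta)2^{1/\beta}$. Define
\begin{equation}\label{curve}
\theta_*(\beta):=
\begin{cases}
1,&0<\beta\le\frac12,\\[4pt]
2\beta\Big(\dfrac{1-\beta}{2\beta^2}\Big)^{\beta/(1+\beta)},&\frac12\le\beta\le\bar\beta,\\[10pt]
\dfrac{\beta+(1-\beta)2^{1/\beta}}{1+\beta},&\bar\beta\le\beta\le1.
\end{cases}
\end{equation}

\begin{corollary}\label{cor}
Let $\theta\ge0$ and $\beta>0$. The following statements are equivalent.
\begin{enumerate}
\item One has $u_{n_\delta}\to y$ for every $a$ satisfying \eqref{sched} with $\nu(0)\le\beta$, all equations and stepsizes as in Theorem~\ref{thm1}, and all $u_0$ satisfying \eqref{init}.
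\item $\beta\le1$ and $\theta\le\theta_*(\beta)$.
\end{enumerate}
If \textup{(2)} fails, then for any prescribed $h>0$ there is a counterexample with $\gamma_n=h$, a potential operator in $\mathbb R^2$, and $a(t)=d/(t_*+t)^b$, where $d,t_*>0$ and $0<b<1$.
\end{corollary}

\begin{proof}
Put $k:=a(0)/a(T)$, and regard $\nu$ as a function of $\ell=\ln(a(0)/a(t))$. Since $d\ell=\nu a\,dt$,
\begin{equation}\label{Lk}
\Lambda(T)=1+\int_0^{\ln k}\Big(\frac1\nu-1\Big)\exp\Big(\int_0^\ell\Big(1+\frac1\nu\Big)d\ell'\Big)d\ell.
\end{equation}
With $\nu$ replaced by the constant $\beta$, the right-hand side equals
\[
\Lambda_\beta(k):=\frac{2\beta+(1-\beta)k^{1+1/\beta}}{1+\beta}.
\]

Let $\beta\le1$. If $\nu(0)\le\beta$, then \eqref{Lk} gives $\Lambda(T)\ge\Lambda_\beta(k)$. As $\Lambda_\beta$ is nondecreasing,
\[
\Theta(a)\ge\min_{1\le k\le2}\frac{\Lambda_\beta(k)}k.
\]
For $\beta=1$ this minimum is $1/2$. For $\beta<1$ the function $\Lambda_\beta(k)/k$ is convex. Its critical point satisfies $k^{1+1/\beta}=2\beta^2/(1-\beta)$, and its value there is $2\beta/k$. The critical point is at most $1$ exactly when $\beta\le1/2$, and at least $2$ exactly when $\beta\ge\bar\beta$. Hence the minimum equals $\theta_*(\beta)$, and (2) implies (1) by Theorem~\ref{thm1}.

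Suppose that (2) fails. Then $\max\{1/2,1/k\}\Lambda_\beta(k)<\theta$ for some $k\ge1$. For $\beta\le1$ this was just computed, and for $\beta>1$ it holds because $\Lambda_\beta(k)\to-\infty$ as $k\to\infty$. Take $a(t)=(1+\beta t/b)^{-b}$, $0<b<1$. Then $\nu=\beta e^{-\ell(1-b)/b}$, so \eqref{sched} holds and $\nu(0)=\beta$. For the fixed $k$, the expression \eqref{Lk} tends to $\Lambda_\beta(k)$ as $b\to1$. Thus $\Theta(a)<\theta$ for $b$ near $1$, and Theorem~\ref{thm2} applies.

Finally, for $\lambda>0$ replace $F$, $f_\delta$, $a(t)$, $h$ by $\lambda F$, $\lambda f_\delta$, $\lambda a(\lambda t)$, $h/\lambda$. This preserves the iterates, $\nu(0)$, \eqref{steps}, and \eqref{init}, and only rescales $\delta$ and $C$. So $h$ can be given any value. Corollary~\ref{cor} is proved.
\end{proof}

\section{Examples}

Table~\ref{tab} shows some values of \eqref{curve}.

\begin{table}[ht]
\caption{The best constant in \eqref{init} under the condition $\nu(0)\le\beta$.}
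\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\beta$&$\le0.5$&0.6&0.7&0.8&0.9&1&$>1$\\
\hline
$\theta_*(\beta)$&1&0.963&0.860&0.709&0.587&0.5&none\\
\hline
\end{tabular}
\end{table}

Two functions used in the experiments of \cite{H} lie on opposite sides of the criterion. For $a(t)=10(5+t)^{-0.99}$ one has $\nu(0)<0.1$, so $\Theta(a)=1$. For $a(t)=0.1(5+t)^{-0.99}$, which was found cheaper there, one has $a(0)>0.02$ and $\nu(t)=9.9(5+t)^{-0.01}>9$ on $[0,10]$. Hence
\[
\Lambda(10)<1-0.02\cdot8\cdot10<0,
\]
and $\Theta(a)<0$. With this function and small steps, even the exact start $u_0=V_{a_0,0}$ can lead to a wrong solution. The test equation in \cite{H} has only one solution, so those experiments are not affected.

The error in Theorem~\ref{thm2} becomes a definite fraction of $\|y\|$ if one more variable is allowed.

\begin{remark}
Let $\nu(0)\le1$ and $\theta>\Theta(a)$. Then $\Lambda$ is nondecreasing, so the minimum in \eqref{Theta} is attained at some $T$ with $a(T)\ge a(0)/2$. Use this $T$ in the proof of Theorem~\ref{thm2}, or a small positive time if $T=0$. Then $z<1$, so $|V_{a_0,0}|$ and $|y|$ are both within $\varepsilon$ of $z$.

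Add a third variable on which $\Phi$ does not depend, with initial value $(\theta^2|V_{a_0,0}|^2-\rho_0^2)^{1/2}$. Property (1) is preserved, and step $n$ multiplies this variable by $1-ha_n$. Since $Nh\le T'$, the ratio $c/\|y\|$ in $\mathbb R^3$ can be any positive number less than
\[
e^{-\phi(T)}\sqrt{\theta^2-\Theta^2(a)}.
\]
\end{remark}

\begin{remark}
The restriction to small steps in the assertion about $u_0=0$ cannot be dropped. Let $\nu(0)\le1$, $u_0=0$, and $\gamma_0a_0>1/2$, and let \eqref{orbit} hold with $G_0\ne0$. In the notation of Lemma~\ref{lem4}, one has $\rho_1<r_1$. Since $\mu\ge1$, relations \eqref{B} and \eqref{nest} give $\rho_n<r_n$ for all $n\ge1$. Hence no $G_n$ vanishes.
\end{remark}

\end{document}
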